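# ONLINE FEDERATED CONFORMAL PREDICTION FOR CLIENTS THAT NEVER REPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the threshold of online asynchronous federated conformal prediction (OAFCP), enlarged by a margin of the order of the step size, covers clients that never reveal a label. Suppose the $M$ participants and the silent client are sampled from one population. Their streams may drift arbitrarily, and their speeds may depend on their data. Up to a term that vanishes with the horizon, the silent client's expected miscoverage is at most $\alpha+(1-\alpha)/(M+1)$. Moreover, every moment of its training-conditional miscoverage is at most that of $\mathrm{Beta}(\alpha M+1,(1-\alpha)M)$, the law familiar from split conformal prediction on i.i.d. data. These bounds are sharp, and staleness enters them only through the vanishing term. They follow from a deterministic inequality that also gives leave-one-client-out coverage on every bounded score sequence. Without the margin, local steps can reduce a silent client's coverage to zero, and asynchrony alone can cause a gap that does not shrink with $M$.

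## 1 INTRODUCTION

In federated learning, the clients that use a model can greatly outnumber those that help fit it. A health-monitoring service, for instance, may obtain verified outcomes from a small cohort and issue predictions to all its users. The difference in performance between these groups is called the participation gap (Yuan et al., 2022). It matters especially for prediction sets, because a client without labels can neither detect nor correct undercoverage.

Online conformal prediction controls long-run coverage on arbitrary sequences by reacting to errors (Gibbs & Candès, 2021; Angelopoulos et al., 2024a), even when feedback is delayed (El Halabi & Brandt, 2026; Wang et al., 2026). Anonymous (2027) combined this mechanism with the asynchronous aggregation of Fraboni et al. (2023) to obtain OAFCP. All these guarantees concern the streams that supply the feedback. They do not say whether a threshold adjusted indefinitely to the same $M$ clients overfits them. General stability bounds for nonsmooth gradient descent do not settle this, since they deteriorate with the number of steps (Bassily et al., 2020).

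Existing guarantees for a new client use other information. Dunn et al. (2023) and Lee et al. (2023) assume exchangeability both across and within groups. The closest result to ours is Proposition 1 of Lee et al. (2023): under that assumption, the quantile of the averaged empirical distribution functions has miscoverage at most $\alpha+(1-\alpha)/(M+1)$ on a new group. Conformal risk control (Angelopoulos et al., 2024b) can treat whole streams as data points, but needs the calibration streams in advance. Panel methods allow drift by using the peers' outcomes at the very time being predicted (Lin et al., 2022; Tu & Giesecke, 2026). The training-conditional laws of Vovk (2012) and Humbert et al. (2024) concern i.i.d. observations.

We ask whether OAFCP can cover a silent client under arbitrary drift, although it sees only stale error counts from other clients. Our contributions are as follows.

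- **A deterministic out-of-sample guarantee.** After adding a small margin, even the pointwise minimum of the thresholds of many federations retains a coverage guarantee on their union. This gives leave-one-client-out coverage with no probabilistic assumption (Theorem 1 and Corollary 1).
- **Sharp Beta bounds under drift and asynchrony.** We obtain the constant of Lee et al. (2023) online, with no exchangeability over time and no contemporaneous labels. We also obtain sharp bounds on all training-conditional moments and the optimal tail exponent (Theorems 2 and 3).
- **Necessity of a margin.** The unmodified threshold can fail by a constant amount for arbitrarily large $M$, through either local steps or asynchrony (Theorem 4).

## 2 PROBLEM FORMULATION

Client $i$ has an integer period $c_i\ge1$ and an importance weight $p_i>0$. It starts a task of $K$ predictions at each server round $n\in\{0,c_i,2c_i,\dots\}$. The nonconformity scores of the true responses in that task are $S^n_{i,1},\dots,S^n_{i,K}$. A threshold $u$ covers a response when its score is at most $u$, so it covers the fraction
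$$G_i^n(u):=\frac1K\sum_{k=1}^K\mathbf 1\{S_{i,k}^n\le u\}$$
of the task. We write $Z_i$ for the client's period together with all its scores.

Let $\tau$ be an upper bound on the periods. Fix a window $\mathcal W=\{N_0,\dots,N_1\}$ of $N\ge\tau$ rounds, and put $\mathcal W_i=\{n\in\mathcal W:c_i\mid n\}$. The coverage of client $i$ under a threshold sequence $u=(u_n)$ is
$$\mathrm{Cov}_i(u):=\frac1{|\mathcal W_i|}\sum_{n\in\mathcal W_i}G_i^n(u_n).$$
Limits in $N$ are taken with $N_0=0$.

A *federation* is a finite set $I$ of clients with $P_I:=\sum_{i\in I}p_i\le1$. A client outside $I$ is *silent*: it downloads a threshold at the start of each task and never observes or reports an error. Given $\alpha\in(0,1)$, our goal is coverage $1-\alpha$ for silent clients.

## 3 METHODOLOGY

The participants run the calibration protocol of Anonymous (2027), which we recall. The only addition is a margin for silent clients.

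### 3.1 Timing and Local Client Updates

In round $n$, client $i\in I$ works on the task it began in round $\rho_i(n)=c_i\lfloor n/c_i\rfloor$. A task begun in round $n$ uses the thresholds
$$q_{i,0}^n=q^n,\qquad q_{i,k}^n=q_{i,k-1}^n+\eta_n\big(\mathbf 1\{S_{i,k}^n>q_{i,k-1}^n\}-\alpha\big).$$
The step size is indexed by the starting round, as in Assumption 3 of Anonymous (2027), rather than by the local observation count. The task achieves coverage $v_i^n:=K^{-1}\sum_k\mathbf 1\{S_{i,k}^n\le q_{i,k-1}^n\}$ and returns the increment $K\eta_n(1-\alpha-v_i^n)$.

### 3.2 Server Aggregation and the Margin

With aggregation weights $d_i=c_ip_i$ and server step sizes $\gamma_n$, the update is
$$q^n=q^{n-1}+K\gamma_{n-1}\sum_{i\in I:\,c_i\mid n}d_i\,\eta_{n-c_i}\big(1-\alpha-v_i^{n-c_i}\big),\qquad n\ge1.\tag{1}$$
Let $\lambda_n=K\gamma_n\eta_n$ and $D=\sum_{i\in I}d_i$. A silent client uses the threshold $q^n+h_n$, where
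$$h_n:=(K-1)\eta_n+2D\lambda_n.\tag{2}$$
When $P_I=1$, the quantity $D$ is the weighted average period. The margin tends to zero with the step sizes, so it does not change the limit of $q^n$ when one exists. We write $q^I$ and $h^I$ for the sequences produced by federation $I$.

## 4 THEORETICAL ANALYSIS

We state the assumptions first, then the deterministic guarantee, and then its probabilistic consequences. Proofs are in Appendix A.

**Assumption 1.** *All periods are at most $\tau$, and all scores lie in $[0,B]$. Every federation starts from the same fixed $q^0\in[0,B]$. The scores depend neither on the thresholds nor on which federation is run.*

**Assumption 2.** *The sequences $\eta_n$ and $\gamma_n$ are deterministic, positive and nonincreasing.*

**Assumption 3.** *Conditionally on an environment variable $\mathcal E$, the clients $Z_1,Z_2,\dots$ are i.i.d. All weights equal $1/M$, and the participants are $1,\dots,M$.*

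Assumption 1 is a client-level form of sample splitting. The model may be pretrained, trained online by a separate cohort, or personalized on each client's own data. It may not be trained jointly on the calibrating clients, as it is in Anonymous (2027). Some such restriction is needed, since a model could memorize those clients.

Assumption 2 includes the *polynomial* step sizes $\eta_n=\eta_0(n+1)^{-a}$ and $\gamma_n=\gamma_0(n+1)^{-b}$ with $a>0$, $b\ge0$ and $a+b<1$. Assumption 3 places no restriction on dependence over time or between speed and data, and $\mathcal E$ can carry arbitrary common shocks.

The finite-horizon error in our bounds is
$$\varepsilon:=\frac{B+4K\eta_0+8\tau^2\lambda_0}{N\lambda_{N_1}},$$
which is $O(N^{a+b-1})$ for polynomial step sizes.

**Theorem 1.** *Suppose Assumptions 1–2 hold. Let $\mathcal I$ be any nonempty family of federations inside a finite set $J$ of clients, and let $P=\min_{I\in\mathcal I}P_I$. Define, round by round,*
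$$\underline u=\min_{I\in\mathcal I}(q^I+h^I),\qquad \overline u=\max_{I\in\mathcal I}(q^I-h^I).$$
*Then*
$$\sum_{i\in J}p_i\,\mathrm{Cov}_i(\underline u)\ge(1-\alpha)P-\varepsilon,\qquad \sum_{i\in J}p_i\big(1-\mathrm{Cov}_i(\overline u)\big)\ge\alpha P-\varepsilon.\tag{3}$$

The error does not depend on the number of clients or federations. Since $\underline u$ lies below every enlarged threshold, each client can be evaluated on a run from which it was absent. Taking $\mathcal I=\{J\setminus\{i\}:i\in J\}$ gives the following.

**Corollary 1.** *Suppose Assumptions 1–2 hold and $\sum_{i\in J}p_i=1$. Let $q^{-i},h^{-i}$ come from the run without client $i$, with the other weights unchanged. For every score sequence,*
$$\sum_{i\in J}p_i\,\mathrm{Cov}_i(q^{-i}+h^{-i})\ge(1-\alpha)\big(1-\max_ip_i\big)-\varepsilon.$$

Under Assumption 3, define the training-conditional miscoverage of a silent client by
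$$m^{\pm}:=\mathbb E\big[1-\mathrm{Cov}_{M+1}(q\pm h)\,\big|\,\mathcal E,Z_1,\dots,Z_M\big].$$
Define $m^0$ in the same way with no margin. These are the average error rates over the whole population for the cohort actually recruited.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $r=M(\alpha+\varepsilon)$. For every integer $s\ge1$,*
$$\mathbb E\big[(m^+)^s\big]\le\prod_{j=1}^s\frac{r+j}{M+j}.\tag{4}$$
*With $\mu=(r+1)/(M+1)$ and $\mathrm{kl}$ the Bernoulli relative entropy,*
$$\mathbb P(m^+\ge t)\le\exp\{-(M+1)\,\mathrm{kl}(\mu,t)\},\qquad \mu<t<1.\tag{5}$$
*Both bounds also hold for $1-m^-$ with $r=M(1-\alpha+\varepsilon)$.*

For $r<M$, the right side of (4) is the $s$th moment of $\mathrm{Beta}(r+1,M-r)$. For integer $r$, this is the miscoverage law of the $(M-r)$th order statistic of $M$ continuous i.i.d. scores (Vovk, 2012). Thus each drifting, delayed stream counts as one calibration point.

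**Corollary 2.** *Under Assumptions 1–3,*
$$\mathbb E\,m^+\le\alpha+\frac{1-\alpha}{M+1}+\varepsilon,\qquad \mathbb E\,m^-\ge\alpha-\frac{\alpha}{M+1}-\varepsilon.\tag{6}$$
*In particular, for a target $\alpha^*\in(1/(M+1),1)$, running OAFCP at level $\alpha=\alpha^*-(1-\alpha^*)/M$ gives $\mathbb E\,m^+\le\alpha^*+\varepsilon$.*

*Suppose also that the step sizes are polynomial and that the scores have uniformly bounded densities given $\mathcal E$ and the client's period. Then $m^0$ satisfies both inequalities in (6), with an additional error $O(N^{-a})$.*

The next two results show that the constants cannot be improved and that the margin cannot be dropped in general.

**Theorem 3.** *Fix $M$, $K$, $\alpha$ and polynomial step sizes. Taking the supremum over populations that satisfy Assumptions 1 and 3,*
$$\sup\ \liminf_{N\to\infty}\mathbb E\big[(m^+)^s\big]=\prod_{j=1}^s\frac{\alpha M+j}{M+j}.$$
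*This holds for $s=1$ and every $\alpha$, and for every $s$ when $\alpha M$ is an integer. In the latter case, for $\alpha<t<1$,*
$$\sup\ \liminf_{N\to\infty}\mathbb P(m^+\ge t)\ge\frac{e^{-M\,\mathrm{kl}(\alpha,t)}}{M+1}.$$

**Theorem 4.** *Fix polynomial step sizes. There are populations satisfying Assumptions 1 and 3 with the following properties.*

*(a) If $\alpha K$ is an integer and $0\le\theta<\alpha$, then for every $M$ a silent client using $q^n+\theta K\eta_n$ has long-run coverage at most $\theta/\alpha$.*

*(b) If $K=1$ and $\alpha\le1/2$, then for every sufficiently large $M$ a silent client using $q^n+10^{-4}\alpha D\lambda_n/M$ has long-run expected miscoverage at least $1.005\,\alpha$.*

Part (a) applies to $K=10$ and $\alpha=0.1$, the values used by Anonymous (2027), and gives coverage zero for the unmodified threshold.

The failure in part (b) is caused by asynchrony. If $K=1$ and all periods equal one, the participants use $q^n$ itself. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the expected uniform distance between each round's empirical and population distribution functions by $\sqrt{\pi/(2M)}$. The long-run gap is then $O(M^{-1/2})$.

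Both terms of (2) are therefore needed, up to factors depending on $\alpha$ and $M$. We do not determine the best dependence of the second term on $M$.

## 5 EXAMPLES

We report no numerical experiments. The first three examples are the populations used for Theorems 3 and 4. The fourth shows that (6) does not follow from long-run coverage of the participants alone.

**Example 1 (Persistent client effects).** All periods equal one, and client $i$ draws $U_i$ uniformly from $[0,B]$. In each block of $L$ rounds, all scores equal $0$ in the first $L_0$ rounds and $B$ in the next $L_1$ rounds. In the remaining rounds, all scores of client $i$ equal $U_i$.

**Example 2 (Local adaptation).** All clients have period one and identical scores. From a suitable round $n_0$ onward,
$$S^n_{i,k}=B\quad(k\le\alpha K),\qquad S^n_{i,k}=q^{n_0}+\alpha(K-k+1)\eta_n\quad(k>\alpha K).$$
The early errors raise a participant's local threshold just enough to cover the rest of its task.

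**Example 3 (Slow clients).** Choose an integer $T\ge16M$ such that $[T,2T]$ contains at least $M^3$ primes, and let $\omega=T/(16M)$.

- With probability $\nu=\alpha/24$, a client is *slow*. Its period is uniform on those primes, and its score in round $n$ is $B/2+5\omega\lambda_n$.
- Otherwise it is *fast*. Its period is one, and its scores are independent and uniform on $[B/2-\omega\lambda_n,B/2+\omega\lambda_n]$.

Scores are clipped to $[0,B]$, which affects finitely many rounds. A slow participant downloads immediately after its own heavily weighted update. A slow silent client has no such advantage.

**Example 4 (Another rule that overfits).** Let $K=1$ and $\alpha\le1/8$, and let all periods equal one. Each client has a uniformly random parity. Its score is $B$ in rounds of that parity and $0$ otherwise. After one round, a server can learn the fraction $\hat p$ of participants with the rarer parity, and $\hat p\ge1/4$ except with exponentially small probability.

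Let the server broadcast $0$ in a fraction $\alpha/\hat p$ of the rounds, all of the rarer parity, and $B$ otherwise. The participants have long-run miscoverage exactly $\alpha$. With any margin below $B$, silent clients have miscoverage $\alpha/(2\hat p)\ge\alpha+2\alpha(1/2-\hat p)$. The expected excess is at least of order $M^{-1/2}$.

## A PROOFS OF THEORETICAL RESULTS

We turn each asynchronous run into a supersolution of a recursion without delays, and then take a minimum over runs. Three ingredients are adapted from earlier work: virtual iterates (Mania et al., 2017), closure of supersolutions under minima (Crandall et al., 1992), and summation by parts for decaying steps (Angelopoulos et al., 2024a). The proof of Theorem 2 adapts the backward symmetrization used to prove independence of conformal errors (Vovk et al., 2005).

Assumptions 1–2 are in force throughout. Note that $D\le\tau$ for every federation.

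### A.1 Two Lemmas

The first lemma is a variant of Lemma 1 of Anonymous (2027).

**Lemma 1.** *With $H=K\eta_0+\tau\lambda_0$, every federation satisfies $-H\le q^n\le B+H$.*

*Proof.* Suppose $q^n>B+K\eta_0$, and let $l<n$ be the last earlier round with $q^l\le B+K\eta_0$. A task begun strictly between $l$ and $n$ has all its local thresholds above $B$, so its increment is negative. Each client has just one task begun by round $l$ and aggregated after it, and that task adds at most $\lambda_0d_i$. Hence $q^n\le q^l+\lambda_0D\le B+H$. The lower bound is symmetric, because negative thresholds always err. □

Define
$$\delta_n:=3\tau\big(\lambda_{(n-\tau)_+}-\lambda_n\big)+K(\eta_{n-1}-\eta_n)\ge0.$$
Telescoping gives $\sum_{n\ge1}\delta_n\le3\tau^2\lambda_0+K\eta_0$.

**Lemma 2.** *For every federation $I$, there is a sequence $x_n$ with $q^n\le x_n\le q^n+h_n$ such that, for $n\ge1$,*
$$x_n-x_{n-1}\ge\lambda_n\Big[(1-\alpha)P_I-\sum_{i\in I:\,c_i\mid n}d_iG_i^n(x_n)\Big]-\delta_n.\tag{7}$$

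*Proof.* Put $\beta=1-\alpha$ and
$$\Xi_n=\sum_{i\in I}p_i\Big[\beta\big(n+1-\rho_i(n)\big)-c_iv_i^{\rho_i(n)}\Big].$$
Since $1\le n+1-\rho_i(n)\le c_i$, the $i$th summand lies in $[-d_i,d_i]$. Thus $|\Xi_n|\le D$.

Consider the change from round $n-1$ to round $n$. If $c_i\nmid n$, the $i$th summand increases by $\beta p_i$. If $c_i\mid n$, it changes from $d_i(\beta-v_i^{n-c_i})$ to $\beta p_i-d_iv_i^n$. Therefore
$$\Xi_n-\Xi_{n-1}=\beta P_I-V_n-Q_n,$$
where
$$V_n=\sum_{i\in I:\,c_i\mid n}d_iv_i^n,\qquad Q_n=\sum_{i\in I:\,c_i\mid n}d_i(\beta-v_i^{n-c_i}).$$

The virtual iterate $z_n=q^n+\lambda_n\Xi_n$ consequently satisfies
$$z_n-z_{n-1}=\lambda_n(\beta P_I-V_n)+e_n,\tag{8}$$
with
$$e_n=(q^n-q^{n-1}-\lambda_nQ_n)+(\lambda_n-\lambda_{n-1})\Xi_{n-1}.$$
Each coefficient $K\gamma_{n-1}\eta_{n-c_i}$ in (1) lies between $\lambda_n$ and $\lambda_{(n-\tau)_+}$. Hence $|e_n|\le2\tau(\lambda_{(n-\tau)_+}-\lambda_n)$.

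Set $x_n=z_n+(K-1)\eta_n+D\lambda_n$. Then
$$q^n+(K-1)\eta_n\le x_n\le q^n+h_n.$$
Every threshold used in a task begun in round $n$ is at most $q^n+(K-1)\eta_n$, so
$$v_i^n\le G_i^n\big(q^n+(K-1)\eta_n\big)\le G_i^n(x_n).\tag{9}$$
Finally, the shift $x_n-z_n$ decreases in one round by at most $K(\eta_{n-1}-\eta_n)+\tau(\lambda_{n-1}-\lambda_n)$. Combining this with (8) and (9) proves (7). □

The sequence $x_n$ depends on unfinished tasks and is used only in the analysis.

### A.2 Proof of Theorem 1

Let $x^I$ be the sequence from Lemma 2, and set $y_n=\min_{I\in\mathcal I}x^I_n$. Then $y\le\underline u$.

Fix $n\ge1$ and choose $I$ with $y_n=x^I_n$. Since $y_{n-1}\le x^I_{n-1}$, we have $y_n-y_{n-1}\ge x^I_n-x^I_{n-1}$. Apply (7) and enlarge its nonnegative sum from $I$ to $J$:
$$\sum_{i\in J:\,c_i\mid n}d_iG_i^n(y_n)\ge\beta P-\frac{y_n-y_{n-1}}{\lambda_n}-\frac{\delta_n}{\lambda_n}.\tag{10}$$

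By Lemmas 1 and 2, all $y_n$ lie in an interval of length $R=B+3K\eta_0+4\tau\lambda_0$. Let $\kappa_{N_0+1}=1/\lambda_{N_0+1}$, and let $\kappa_n=1/\lambda_n-1/\lambda_{n-1}\ge0$ for larger $n$. Summation by parts gives
$$\sum_{n=N_0+1}^{N_1}\frac{y_n-y_{n-1}}{\lambda_n}=\sum_{n=N_0+1}^{N_1}\kappa_n(y_{N_1}-y_{n-1})\le\frac R{\lambda_{N_1}}.\tag{11}$$

Sum (10) over $N_0<n\le N_1$ and use $c_i|\mathcal W_i|\le N+\tau-1$. This yields
$$(N+\tau-1)\sum_{i\in J}p_i\,\mathrm{Cov}_i(y)\ge(N-1)\beta P-\frac{R+3\tau^2\lambda_0+K\eta_0}{\lambda_{N_1}}.$$
Since $\beta P\le1$ and $\lambda_{N_1}\le\lambda_0$,
$$\sum_{i\in J}p_i\,\mathrm{Cov}_i(y)\ge\beta P-\frac{\tau\lambda_0+R+3\tau^2\lambda_0+K\eta_0}{N\lambda_{N_1}}\ge\beta P-\varepsilon.$$
The first inequality in (3) follows by monotonicity.

For the second, replace $q$, $v$, $G(u)$ and $\beta$ by $-q$, $1-v$, $1-G(-u)$ and $\alpha$. Recursion (1) keeps its form, and the range of the iterates keeps its length. The new functions are nondecreasing with values in $[0,1]$. Inequality (9) still holds because every local threshold used is at least $q^n-(K-1)\eta_n$. These are the only properties used in Lemma 2 and above, so the same argument applies. □

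We record one further consequence. Divide (8) by $\lambda_n$ and sum as in (11). If $P_I=1$ and $N\lambda_N\to\infty$, then
$$\frac1N\sum_{n<N}V_n\longrightarrow1-\alpha.\tag{12}$$
That is, the participants' weighted realized miscoverage tends to $\alpha$.

### A.3 Proof of Theorem 2

**Step 1: Symmetric thresholds.** For $L\ge M$, define
$$u^L=\min_{I\subseteq\{1,\dots,L\},\ |I|=M}(q^I+h^I),\qquad A_i^L=1-\mathrm{Cov}_i(u^L).$$
The sequence $u^L$ is a symmetric function of $Z_1,\dots,Z_L$, and $u^L\le u^M=q+h$. Theorem 1 with $J=\{1,\dots,L\}$ gives, on every sample path,
$$\sum_{i=1}^LA_i^L\le L-M(1-\alpha-\varepsilon)=r+L-M.\tag{13}$$

**Step 2: Moments.** Conditional independence and monotonicity imply
$$\mathbb E[(m^+)^s]=\mathbb E\prod_{j=1}^s\big(1-\mathrm{Cov}_{M+j}(u^M)\big)\le\mathbb E\prod_{j=1}^sA_{M+j}^{M+j}.$$
Let $\Pi_j=\prod_{l=j+1}^sA_{M+l}^{M+l}$, with $\Pi_s=1$. This nonnegative variable is unchanged by permutations of the first $M+j$ clients. Exchangeability and (13) therefore give
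$$\mathbb E\,\Pi_{j-1}=\mathbb E\Big[\Pi_j\cdot\frac1{M+j}\sum_{i=1}^{M+j}A_i^{M+j}\Big]\le\frac{r+j}{M+j}\,\mathbb E\,\Pi_j.$$
Iterating over $j=1,\dots,s$ proves (4).

**Step 3: Tails.** For $0<\theta<1$, the binomial series and (4) give
$$\mathbb E(1-\theta m^+)^{-(M+1)}\le\sum_{s\ge0}\frac{(r+1)\cdots(r+s)}{s!}\theta^s=(1-\theta)^{-(r+1)}.$$
By Markov's inequality,
$$\mathbb P(m^+\ge t)\le(1-\theta t)^{M+1}(1-\theta)^{-(r+1)}.$$
Choosing $\theta=(t-\mu)/(t(1-\mu))$ proves (5).

For $1-m^-$, take $u^L=\max_I(q^I-h^I)$ and $A_i^L=\mathrm{Cov}_i(u^L)$. The second inequality in (3) gives (13) with $r=M(1-\alpha+\varepsilon)$. Steps 2 and 3 are unchanged. □

### A.4 Proof of Corollary 2

Taking $s=1$ in Theorem 2 gives (6), and substitution gives the level correction.

For the last claim, condition on $\mathcal E$, the participants and the silent client's period. The thresholds are then fixed. If the densities are at most $f$, shifting a threshold by $h_n$ changes its coverage probability by at most $fh_n$. Since $h_n\le K\eta_n+2\tau\lambda_n$, its average over the multiples of any period below $N$ is $O(N^{-a})$. Hence $|m^0-m^\pm|=O(N^{-a})$ uniformly. □

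### A.5 Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bounds, use Example 1 and put $\ell_1=L_1/L$ and $\ell=1-(L_0+L_1)/L$. Suppose an integer $0\le j<M$ satisfies
$$\ell_1+\ell j/M<\alpha.\tag{14}$$
Let $u$ be the $(j+1)$th largest of $U_1,\dots,U_M$. Then $1-u/B\sim\mathrm{Beta}(j+1,M-j)$.

Fix $\delta>0$. Within a block beginning at round $n$, every threshold stays within $L\lambda_n+K\eta_n=o(1)$ of $q^n$. If a sufficiently late block begins with $q^n>u+\delta$, all its local thresholds exceed $u$. Its average error rate is then at most the left side of (14). Since $\lambda_{n+L}/\lambda_n\to1$, the block lowers the global threshold by at least a fixed positive multiple of $\lambda_n$.

Because $\sum_n\lambda_n=\infty$ and the movement within a block vanishes, $\limsup q^n\le u+\delta$. Thus $\limsup(q^n+h_n)\le u<B$, and
$$\liminf_{N\to\infty}m^+\ge\ell_1+\ell(1-u/B)\qquad\text{almost surely}.$$

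For the mean, take $j=0$ and $L_0=0$, and let $\ell_1\uparrow\alpha$. Fatou's lemma gives $\alpha+(1-\alpha)/(M+1)$.

If $\alpha M$ is an integer, take $j=\alpha M$, $L_0=1$ and $L_1=0$, and let $L\to\infty$. Fatou's lemma gives all the Beta moments. It also gives the tail bound, because
$$\mathbb P\big(\mathrm{Beta}(j+1,M-j)>t\big)=\mathbb P\big(\mathrm{Bin}(M,t)\le j\big)\ge\frac{e^{-M\,\mathrm{kl}(\alpha,t)}}{M+1}.\qquad\square$$

### A.6 Proof of Theorem 4

**Part (a).** Initially give every client period one and scores $B/2$. Whenever $|q^n-B/2|>K\eta_n$, the threshold takes a step toward $B/2$ of length at least $\min(\alpha,1-\alpha)\lambda_n$. Every step has length at most $\lambda_n$. Hence $q^n\to B/2$, and there is a deterministic $n_0$ with $0\le q^{n_0}<B-K\eta_{n_0}$. From that round, use Example 2.

If $q^n=q^{n_0}$, the first $\alpha K$ predictions err. Before each later prediction $k$, the local threshold is $q^{n_0}+\eta_n(\alpha K-\alpha(k-1))$, which equals the score. The task thus makes exactly $\alpha K$ errors and returns increment zero. By induction, $q^n=q^{n_0}$ for all $n\ge n_0$.

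A silent client covers only those $k>\alpha K$ with $\alpha(K-k+1)\le\theta K$. There are at most $\theta K/\alpha$ of them.

**Part (b).** Use Example 3 and condition on the participants' periods. Write $o_M(1)$ for terms that vanish as $M\to\infty$. With probability $1-o_M(1)$, the slow participants have distinct periods and their fraction is $\hat\nu=\nu+o_M(1)$. A slow silent client has a period different from all of theirs with probability $1-o_M(1)$. We work on these events, with $\hat\nu\le1/4$ and $M\ge4/\alpha$.

*Step 1: The threshold at calm rounds.* For $n\in\mathbb Z$, let $w_n$ be the sum of $d_i$ over the slow participants with $c_i\mid n$. This sequence has mean $\hat\nu$ and some period $W$. Call $n$ *calm* if
$$\sum_{t=n-l}^{n-1}w_t\le\alpha l/2\qquad\text{for every }l\ge1.$$
Let $\tilde q^n$ be $q^n$ without the slow updates arriving at $n$. We claim that
$$|\tilde q^n-B/2|\le3\omega\lambda_n\qquad\text{for all sufficiently large calm }n.\tag{15}$$

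For large $n$, we have $|q^n-\tilde q^n|\le\lambda_{n-2T}w_n$. If $|q^n-B/2|>\omega\lambda_n$, the fast clients move the threshold toward $B/2$ by an amount in $[3\alpha\lambda_n/4,\lambda_n]$. They do not overshoot, since $\omega\ge1$. Otherwise, $|\tilde q^{n+1}-B/2|\le2\omega\lambda_n\le3\omega\lambda_{n+1}$.

It follows that $Y_n=(|\tilde q^n-B/2|-3\omega\lambda_n)_+$ satisfies $Y_{n+1}\le(Y_n+\sigma_n)_+$, where
$$\sigma_n=\lambda_{n-2T}w_n-\tfrac34\alpha\lambda_n+3\omega(\lambda_n-\lambda_{n+1})=\lambda_n\big(w_n-\tfrac34\alpha+o(1)\big).$$
Iterating from a large round $n_0$ gives
$$Y_n\le\max\Big\{Y_{n_0}+\sum_{t=n_0}^{n-1}\sigma_t,\ \max_{n_0<l\le n}\sum_{t=l}^{n-1}\sigma_t\Big\}.$$

Let $n$ be calm. Cut $[l,n)$ from the right into pieces of length $W$ and at most one shorter piece. By periodicity, each piece has a calm right endpoint, so $w_t$ averages at most $\alpha/2$ on it. The ratio of any two step sizes within a piece tends to one. For sufficiently large $n_0$, we therefore have
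$$\sum_{t=l}^{n-1}\sigma_t\le-\frac\alpha8\sum_{t=l}^{n-1}\lambda_t\qquad(n_0\le l\le n).$$
Since $\sum_t\lambda_t=\infty$, this proves (15).

*Step 2: Most slow downloads are calm.* Fix a slow client of period $c$, participating or silent. Let $w'$ be $w$ without its contribution. Call a multiple $n$ of $c$ *clean* if $w'_n=0$ and $\sum_{t=n-l}^{n-1}w'_t\le\alpha l/4$ for all $l\ge1$.

We use the maximal ergodic inequality for a cyclic shift. For a nonnegative periodic sequence with mean $\bar w$, it says that the rounds at which some backward average exceeds $\theta$ have density at most $\bar w/\theta$. The period of $w'$ is coprime to $c$, so the multiples of $c$ are equidistributed modulo that period. Hence the fraction of downloads that are not clean is at most
$$\zeta=4\hat\nu/\alpha+M/T=1/6+o_M(1).$$
At a download, the client's own contribution to $\sum_{t=n-l}^{n-1}w_t$ is at most $\lfloor l/c\rfloor c/M\le\alpha l/4$. Every clean download is therefore calm.

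*Step 3: Comparing silent clients with participants.* Since $D\le2T=32M\omega$, the margin in the statement is at most $0.0032\,\alpha\omega\lambda_n$.

At a late clean download, a slow silent client receives $q^n=\tilde q^n$ and errs by (15). Its long-run miscoverage is at least $1-\zeta$.

Now consider a slow participant at a late clean download. If its previous task erred, its own update adds at least $(1-\alpha)\lambda_nT/M\ge8\omega\lambda_n$. By (15), its next score is covered. Apart from finitely many exceptions, two consecutive errors thus require the second download not to be clean. Its long-run miscoverage is at most $(1+\zeta)/2$.

The silent rate for slow clients therefore exceeds the participating rate by at least $(1-3\zeta)/2=1/4-o_M(1)$.

A fast client's current score is independent of $q^n$, whether or not it participates. Its density is at most $1/(2\omega\lambda_n)$ for large $n$. The margin thus lowers a fast silent client's error probability by at most $0.0016\,\alpha$ relative to a fast participant.

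By (12), the participants' average miscoverage tends to $\alpha$. Averaging over the two types, the silent client's long-run expected miscoverage is at least
$$\alpha+\frac\nu4-0.0016\,\alpha-o_M(1).$$
Since $\nu/4=\alpha/96$, this exceeds $1.005\,\alpha$ for all sufficiently large $M$. □
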